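# Calculating and Simulating Univariate Maximum Entropy Densities in a Number of Operations Independent of the Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a method of calculating a maximum entropy density from $m$ power moments on an interval, a half-line or, for even $m$, the real line. We count operations on real numbers, treating arithmetic, exponentials, logarithms and polynomial root-finding as exact. For every moment vector that has a density, the method returns Lagrange multipliers and a density with exactly those moments, with duality gap at most $\varepsilon$. The number of operations is polynomial in $m$ and $\log(1/\varepsilon)$, and the bound does not depend on the moments. We also obtain an exact draw from the true maximum entropy density in an expected number of operations polynomial in $m$ alone. When the maximum is not attained, both results hold for the common limit of all maximizing sequences. For rational data, nearly optimal multipliers can be found in polynomial time on a Turing machine.

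## 1 Introduction

A maximum entropy (maxent) density is the density of largest Shannon entropy among those with prescribed moments. For power moments it is the exponential of a polynomial, whose coefficients are Lagrange multipliers. Such densities are standard tools in physics (Mead and Papanicolaou, 1984) and econometrics (Zellner and Highfield, 1988).

The multipliers must be found numerically, and the calculation is known to break down when the moments are extreme. Near the boundary of the moment space the density forms narrow peaks and the multipliers diverge. On an unbounded domain the maximum may not be attained at all (Junk, 1998). Ormoneit and White (1999), Wu (2003) and Bandyopadhyay et al. (2005) proposed more stable iterations. Kim and Lee (2008) replaced integration by a uniform random sample, which they reweight to match the moments and then resample. Their aim was a method of calculation and simulation that survives extreme moment conditions. However, the sample size it needs is unbounded near the boundary, as we show in Section 4.

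The complexity bounds known to us do not settle this problem. Those of Singh and Vishnoi (2014), Leake and Vishnoi (2020) and Henrion (2025), for related maxent problems, deteriorate as the moments approach the boundary. Straszak and Vishnoi (2019) removed this dependence for finite sets of lattice points whose convex hull has small facet normals. Linial, Samorodnitsky and Wigderson (2000) obtained an operation count independent of the data for matrix scaling. Neither of the last two results covers densities with power moments.

In this paper, we show that extreme moments require no more operations than a fixed polynomial bound. This holds for univariate power moments, in a real-number model with exact root-finding, both for calculation and for exact simulation. The reason is an estimate of the maxent density $f^*$ itself. Let $K$ be the Christoffel polynomial of the moments, which is obtained by inverting Hankel matrices. Let $R(x)$ be the distance from $x$ to the complex zeros of $K$, capped at the length of the domain. We prove that
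$$|\log f^*(x)+\log R(x)|\le 32m^2(m+1)K(x).$$
Thus the divergent part of the multipliers can be written down in advance, and the remainder lies in a set whose size depends only on $m$.

Section 2 proves this estimate. Section 3 gives the methods of calculation and simulation. Section 4 treats rational data and the extreme cases considered by Kim and Lee. Section 5 concludes.

## 2 Entropy Maximization in the Christoffel Norm

Let $\Omega$ be $[a,b]$, $[a,\infty)$ or $\mathbb R$. Let $m\ge2$, with $m$ even if $\Omega=\mathbb R$. Integrals and inequalities between functions refer to $\Omega$ unless stated otherwise.

Let $\mathcal P$ be the space of real polynomials of degree at most $m$. Given moments $d_0=1,d_1,\dots,d_m$, define a linear functional on $\mathcal P$ by $L(x^j)=d_j$. A density $f$ is *feasible* if $\int qf=L(q)$ for all $q\in\mathcal P$. We assume throughout that the moments are *admissible*, meaning that $L(q)>0$ for every nonzero $q\in\mathcal P$ with $q\ge0$. Otherwise no feasible density exists.

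The maxent problem is to maximize $h(f)=-\int f\log f$ over feasible densities. Its dual is to minimize
$$F(p)=L(p)-1+\int e^{-p},\qquad p\in\mathcal P .$$
For $f\ge 0$ with finite moments up to order $m$, put
$$A_f(p)=L(p)-1+\int f\,(1-p-\log f).$$
This is affine in $p$ and concave in $f$, and it equals $h(f)$ when $f$ is feasible. With the divergence $D(f,g)=\int\{f\log(f/g)-f+g\}$, we have
$$F(p)-A_f(p)=D(f,e^{-p})\ge0\qquad\text{whenever }F(p)<\infty. \tag{1}$$

We use three classical facts about $q\in\mathcal P$ (Krein and Nudelman, 1977; Borwein and Erdélyi, 1995). Here $I$ is a compact interval and $|I|$ its length.

* *Markov's inequality.* On $I$, $|q'|\le m^2(\max_Iq-\min_Iq)/|I|$.
* *Remez's inequality.* If $E\subset I$ has measure at least $|I|/2$, then $\max_I|q|\le8^m\sup_E|q|$.
* *The Markov–Lukács theorem.* If $q\ge0$ on $\Omega$, then $q$ is a finite sum of terms $wu^2\in\mathcal P$, with $u$ a polynomial and $w\in\mathcal W$. The set $\mathcal W$ is $\{1\}$ for $\mathbb R$ and $\{1,x-a\}$ for $[a,\infty)$. For $[a,b]$ it is $\{1,(x-a)(b-x)\}$ if $m$ is even and $\{x-a,b-x\}$ if $m$ is odd.

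For $w\in\mathcal W$, let $\pi_{w,i}$, $0\le i\le(m-\deg w)/2$, be the orthonormal polynomials for the inner product $(u,v)\mapsto L(wuv)$. The *Christoffel polynomial* is
$$K=\sum_{w\in\mathcal W}\sum_i w\,\pi_{w,i}^2 . \tag{2}$$
The following properties are standard; compare Nesterov (2000).

**Proposition 1.** *The number $\kappa=L(K)$ lies in $[2,m+1]$. Every nonnegative $q\in\mathcal P$ satisfies $q\le L(q)K$, and in particular $K\ge1$. Every summand in (2) has only real zeros.*

**Proof.** The number $\kappa$ counts the summands. The Cauchy–Schwarz inequality gives $u^2\le L(wu^2)\sum_i\pi_{w,i}^2$, so $wu^2\le L(wu^2)K$. Summing over a Markov–Lukács representation gives the second claim. If $\pi_{w,i}$ had a nonreal zero, it would be a positive quadratic times a polynomial $u$. Then $L(w\pi_{w,i}u)$ would be zero by orthogonality and positive by admissibility. $\square$

Every element of $\mathcal P$ is a difference of nonnegative ones. Hence
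$$\|q\|=\sup_\Omega |q|/K$$
is a norm on $\mathcal P$, and $|L(q)|\le\kappa\|q\|$. We define the local scale
$$R(x)=\min\big\{|\Omega|,\ \operatorname{dist}(x,\{z\in\mathbb C:K(z)=0\})\big\}.$$
If $\Omega$ is unbounded then $K$ has degree $m$. So $R$ is always finite, positive and 1-Lipschitz on $\Omega$.

**Proposition 2.** *Each $x\in\Omega$ lies in an interval $I_x\subset\Omega$ of length $R(x)/(2m)$ on which $K(x)/2\le K\le2K(x)$ and $R\le 2R(x)$. Moreover,*
$$\int\frac{dx}{R(x)K(x)}\le3m^2. \tag{3}$$

**Proof.** Within distance $R(x)/(2m)$ of $x$, the modulus of each linear factor of $K$ changes by a factor between $1-1/(2m)$ and $1+1/(2m)$. This gives the first claim.

The set where $R=|\Omega|$ contributes at most 1 to (3). Now fix a zero $z$ of $K$. Let $x_z$ be the point of $\Omega$ nearest to it, and let $\rho=|x_z-z|>0$. Suppose $R(x)=|x-z|$. Since $\Omega$ is convex, $|x-z|\ge\max\{\rho,|x-x_z|\}$. Every other zero $z'$ therefore satisfies
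$$|x_z-z'|\le|x_z-x|+|x-z'|\le2|x-z'|.$$
Comparing the linear factors of $K$ at $x_z$ and at $x$ gives
$$1\le K(x_z)\le 2^{m-1}\frac{\rho}{|x-z|}K(x).$$
Since also $K(x)\ge1$, these points contribute at most
$$2\int_0^\infty\min\Big\{\frac1\rho,\frac1s,\frac{2^{m-1}\rho}{s^2}\Big\}ds=4+2(m-1)\log2 .$$
There are at most $m$ zeros, and $1+m\{4+2(m-1)\log2\}\le3m^2$. $\square$

The function $\log R$ can differ by arbitrarily large amounts between the peaks of a maxent density. The next result shows that one polynomial absorbs these differences. Its first step is the Chebyshev–Markov–Stieltjes construction. The idea of integrating that construction comes from the theory of one-sided approximation (Freud, 1971).

**Proposition 3.** *There is $P\in\mathcal P$ with $|P-\log R|\le3m^2K$.*

**Proof.** Write $H_t(x)=\mathbf 1(x>t)$. Let $Q$ be a polynomial of degree $k$ with only real zeros and $Q(t)=1$. Let $S$ be the polynomial of degree at most $k$ that vanishes at $t$ and interpolates $H_t$ at the zeros of $Q$, with multiplicity. We claim that $|H_t-S|\le|Q|$ on $\mathbb R$.

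Take $x\ne t$ with $Q(x)\neq0$, and suppose that $\theta=\{H_t(x)-S(x)\}/Q(x)$ lies outside $[0,1]$. The polynomial $U=S+\theta Q$ agrees with $H_t$ at $k+1$ points other than $t$, counted with multiplicity, and $U(t)=\theta$.

If these points lie on one side of $t$, then $U$ is the constant 0 or 1, a contradiction. Otherwise, Rolle's theorem on the two sides gives $k-1$ zeros of $U'$. The gap containing $t$ holds one more, because $U$ equals 0 and 1 at its ends while $U(t)\notin[0,1]$. Hence $U$ is constant, again a contradiction. This proves the claim.

For $t\in\Omega$, apply the claim to $Q_\iota/Q_\iota(t)$ for each summand $Q_\iota$ in (2) with $Q_\iota(t)>0$. Average the resulting polynomials with weights $Q_\iota(t)/K(t)$. We obtain $S_t\in\mathcal P$, piecewise continuous in $t$, with
$$|H_t(x)-S_t(x)|\le K(x)/K(t),\qquad x\in\Omega. \tag{4}$$
Let $g=\log R$, so that $|g'|\le1/R$ almost everywhere. For a fixed $x_0\in\Omega$,
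$$g(x)=g(x_0)+\int g'(t)\{H_t(x)-H_t(x_0)\}\,dt.$$
Define $P(x)$ by the same formula with $S_t(x)$ in place of $H_t(x)$. By (3) and (4), the integral converges absolutely for every $x\in\Omega$, so $P\in\mathcal P$. The same two bounds give $|P-g|\le3m^2K$. $\square$

**Proposition 4.** *Suppose $p_0\in\mathcal P$ and $|p_0-\log R|\le\beta K$, where $\beta\ge3m^2$. Then*
$$F\big(p_0+(\beta+1)K\big)\le L(p_0)+2\kappa\beta, \tag{5}$$
$$F(p_0+q)\ge L(p_0)-3\kappa\beta+\tfrac12\|q\|\qquad\text{for all }q\in\mathcal P. \tag{6}$$

**Proof.** By (3), $\int e^{-p_0-(\beta+1)K}\le\int e^{-K}/R\le3m^2$. Since $\kappa+3m^2\le\kappa\beta$, this gives (5).

For (6), put $\alpha=-\inf q/K$, $u=q+\alpha K$ and $\omega=L(u)$. Proposition 1 gives $0\le u\le\omega K$. Thus
$$\|q\|\le\omega+|\alpha|,\qquad L(q)=\omega-\alpha\kappa .$$
Choose $x$ with $u(x)\le K(x)$. On $I_x$ we have $0\le u\le2\omega K(x)$. By Markov's inequality, $u\le2K(x)\le4K$ on a subinterval of relative length $1/(1+2m^2\omega)$ containing $x$. If $\alpha\ge\beta+4$, integration over this subinterval gives
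$$\int e^{-p_0-q}\ge e^{\alpha-\beta-4}/\Delta,\qquad\text{where }\Delta=4m(1+2m^2\omega).$$
Put $k=\kappa+1$ and $\alpha^+=\max(\alpha,0)$. The inequality $e^s\ge1+s$ now yields
$$\int e^{-p_0-q}-1\ge k\{\alpha^+-\beta-4-\log(k\Delta)\}.$$
This also holds when $\alpha<\beta+4$, since its right side is then below $-1$.

We have $k\alpha^+-\alpha\kappa\ge|\alpha|$ and $k\Delta\le16m^3k^2e^{\omega/(2k)}$. Hence
$$F(p_0+q)-L(p_0)\ge\tfrac12\omega+|\alpha|-k\{\beta+4+\log(16m^3k^2)\}.$$
Finally, $k\le2m$, $\ 4+\log(64m^5)\le3m^2\le\beta$ and $2k\le3\kappa$. $\square$

**Theorem 5.** *$F$ has a unique minimizer $p^*$, and $f^*=e^{-p^*}$ is a probability density. Put $h^*=F(p^*)$. Then*
$$|\log f^*+\log R|\le32m^2\kappa K,\qquad \Big|h^*-\int\log R\,d\nu\Big|\le12m^2\kappa,$$
*where $\nu$ is any probability measure on $\Omega$ with the given moments. If $f$ is feasible and $F(p)<\infty$, then*
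$$D(f,f^*)=h^*-h(f),\qquad D(f^*,e^{-p})\le F(p)-h^*. \tag{7}$$

**Proof.** Apply Proposition 4 with $p_0=P$ and $\beta=3m^2$. The function $F$ is lower semicontinuous by Fatou's lemma, coercive by (6), and strictly convex where finite. So $p^*$ exists and is unique. Varying its constant term gives $\int f^*=1$.

By (5) and (6), $\|p^*-P\|\le30m^2\kappa$ and $|h^*-L(P)|\le9m^2\kappa$. The two estimates follow from Proposition 3, since $\int P\,d\nu=L(P)$ and $\int K\,d\nu=\kappa$.

The identity in (7) is (1). For the inequality, put $q=p-p^*$. Optimality gives $L(q)+\int t^{-1}(e^{-tq}-1)f^*\ge0$ for $0<t\le1$. Monotone convergence as $t\downarrow0$ shows that $qf^*$ is integrable and
$$\int qf^*\le L(q). \tag{8}$$
Therefore $F(p)-h^*\ge\int(e^{-q}-1+q)f^*=D(f^*,e^{-p})$. $\square$

Theorem 9 below constructs feasible densities with entropy arbitrarily close to $h^*$. By (7), $h^*$ is then the supremum of the entropy, and $f^*$ is the maxent density whenever one exists. By Pinsker's inequality, every maximizing sequence converges to $f^*$ in $L^1$. Thus $f^*$ is the generalized solution in the sense of Csiszár (1984).

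## 3 The Method of Calculating and Simulating Maxent Density

An *operation* is one arithmetic operation or comparison on real numbers, one evaluation of $\exp$ or $\log$, or one calculation of the complex zeros of a polynomial. A bound written as $\operatorname{poly}(\cdot)$ is a universal polynomial. It depends neither on $\Omega$ nor on the moments.

We first construct coordinates and a starting point, by interpolation at weighted Leja points (compare Reichel, 1990). From now on, $\beta=3^{m+3}m^2$.

**Proposition 6.** *In $\operatorname{poly}(m)$ operations one can find $p_0\in\mathcal P$ with $|p_0-\log R|\le\beta K$, and a basis $\phi_0=K,\phi_1,\dots,\phi_m$ of $\mathcal P$ such that*
$$\|\phi_j\|\le2,\qquad \max_j|y_j|\le3^m\Big\|\sum_{j=0}^my_j\phi_j\Big\|\quad\text{for all real }y_0,\dots,y_m. \tag{9}$$

**Proof.** Take any $\xi_0\in\Omega$. For $j=1,\dots,m$, put $\Pi_j=\prod_{i<j}(x-\xi_i)$. Its norm is found from the critical points and the end values or limits of $\Pi_j/K$. Since $\Pi_j(\xi_0)=0$, the equation $|\Pi_j|=\frac12\|\Pi_j\|K$ has a solution $\xi_j\in\Omega$. Let $\phi_j$ be the multiple of $\Pi_j$ with $\phi_j(\xi_j)=K(\xi_j)$.

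The matrix $(\phi_j(\xi_i)/K(\xi_i))$ is unit lower triangular, with entries bounded by 2. Suppose $q=\sum y_j\phi_j$ satisfies $|q|\le tK$ at all the $\xi_i$. Forward substitution gives $|y_j|\le3^jt$, and hence $\|q\|\le3^{m+1}t$. This proves (9).

Let $p_0$ interpolate $\log R$ at $\xi_0,\dots,\xi_m$. Applying the last bound to $q=p_0-P$ gives $\|p_0-P\|\le3^{m+2}m^2$. Proposition 3 completes the proof. $\square$

Next we replace $e^{-p}$ by a function whose moments can be calculated exactly.

**Proposition 7.** *Given $p\in\mathcal P$ and $0<\delta\le\frac12$, one can find in $\operatorname{poly}(m,\log(1/\delta))$ operations a compactly supported piecewise polynomial $\underline f$ with*
$$0\le \underline f\le e^{-p},\qquad\int \underline f\ge\min\Big\{(1-\delta)\int e^{-p},\ \kappa\Big\}.$$
*If $e^{-p}$ is integrable, then $\int\underline f\ge(1-\delta)\int e^{-p}$. In that case $\underline f$ has at most $m$ pieces, and on each of them $p$ varies by at most $T=2\log(11m^2/\delta)$.*

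**Proof.** Split $\Omega$ into at most $m$ intervals on which $p$ is monotone. If $e^{-p}$ is not integrable, then $p\le p(x_0)$ on some half-line starting at a point $x_0$. Take $\underline f=e^{-p(x_0)}$ on a segment of this half-line of length $\kappa e^{p(x_0)}$.

Otherwise, fix one of the intervals and let $t_0$ be the minimum of $p$ on it. Let $\ell(s)$ be the length of the part where $p\le t_0+s$. If $s\ge1$ and $\ell(s)>\ell(1)$, then $p$ rises by 1 over a length $\ell(1)$. Markov's inequality therefore gives $\ell(s)\le m^2s\,\ell(1)$ for all $s\ge1$.

The integral of $e^{-p}$ over the interval is at least $e^{-t_0-1}\ell(1)$. The part where $p>t_0+T$ contributes at most $e^{-t_0}\int_T^\infty\ell(s)e^{-s}ds$. Its share is thus at most $em^2(T+1)e^{-T}\le\delta/2$.

Discard that part, and on the rest put
$$\underline f=e^{-t}\sum_{i=0}^{N}\frac{(t-p)^i}{i!},\qquad t=t_0+T,\quad N=\lceil3T\rceil. \tag{10}$$
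For $0\le s\le T+1$, the relative error of this Taylor polynomial for $e^s$ is at most $2^{-N}e^{s}\le\delta/2$. $\square$

The function $F$ can be arbitrarily steep. We avoid this by enforcing the single moment condition $\int Kf=\kappa$ first. It bounds all the others, since it implies $|\int qf|\le\kappa\|q\|$.

**Proposition 8.** *Suppose $p\in\mathcal P$ and $|p-\log R|\le\beta'K$, where $\beta'\ge1$. Let $0<\delta\le\frac12$. In $\operatorname{poly}(m,\log(\beta'/\delta))$ operations one can find a compactly supported piecewise polynomial $f\ge0$, a polynomial $p^+\in p+\mathbb RK$ and a number $v$ such that*
$$\int Kf=\kappa,\qquad F(p^+)-3\kappa\delta\le v\le A_f(p).$$

**Proof.** Let $f_s$ be the function given by Proposition 7 for $p+sK$. Call $s$ *low* if $\int Kf_s\ge\kappa$, and *high* otherwise.

The value $s=\beta'+2m$ is high, because (3) gives
$$\int Kf_s\le\int \frac{Ke^{-2mK}}R\le\frac1{2m^2}\int\frac1{RK}\le\frac32.$$
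The value $s=-\beta'-2m$ is low, because integration over any $I_x$ gives $\int e^{-p-sK}\ge e^{2m}/(4m)\ge2\kappa$.

Bisection, which needs no monotonicity here, finds a low $s_-$ and a high $s_+$ with $0<s_+-s_-\le\delta$. Put $p^\pm=p+s_\pm K$. Let $f$ be the convex combination of $f_{s_-}$ and $f_{s_+}$ with $\int Kf=\kappa$, and put
$$v=L(p^-)-1+\int f.$$
Since $\int Kf=L(K)$ and $f\le e^{-p^-}$, we have $A_f(p)=A_f(p^-)\ge v$.

Let $Z=\int e^{-p^+}$. As $s_+$ is high, $\int f_{s_+}<\kappa$, and so $(1-\delta)Z\le\int f_{s_+}<\kappa$. Since $e^{-p^-}\ge e^{-p^+}$, it follows that $\int f_{s_-}\ge(1-\delta)Z$ as well. Hence $(1-\delta)Z\le\int f\le\kappa$, which gives $Z\le\int f+2\kappa\delta$. Together with $L(p^+)\le L(p^-)+\kappa\delta$, this proves $F(p^+)\le v+3\kappa\delta$. $\square$

We use two facts about the ellipsoid method (Ben-Tal and Nemirovski, 2001).

* A half of an ellipsoid in $\mathbb R^m$ can be enclosed in an ellipsoid whose volume is at most $e^{-1/(2m+2)}$ times the original one, in $\operatorname{poly}(m)$ operations.
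* A convex function with values in $[0,V]$ on the probability simplex of $\mathbb R^n$ can be minimized to within $\delta<V$ using $\operatorname{poly}(n,\log(V/\delta))$ operations and evaluations of the function and a subgradient.

The recovery of a primal solution in Step 3 below follows the accuracy certificates of Nemirovski, Onn and Rothblum (2010).

For $y\in\mathbb R^m$, write $p_y=p_0+\sum_{j=1}^my_j\phi_j$. Define the residual $r(f)\in\mathbb R^m$ by $r_j(f)=L(\phi_j)-\int\phi_jf$. Then
$$A_f(p_y)=A_f(p_0)+\langle r(f),y\rangle .$$
Given $0<\varepsilon\le\frac12$, set
$$B=20\cdot3^m\kappa\beta+1,\quad \Lambda=4m\kappa+1,\quad\gamma=\frac{\varepsilon}{2+Bm(m+3)},\quad\delta=\frac{\gamma}{3\kappa+2},\quad\zeta=(m+3)\gamma .$$
Let $Y=[-B,B]^m$. Let $c^0=-\zeta(1,\dots,1)$, and let $c^j$ be $\zeta$ times the $j$th unit vector.

**Algorithm 1** (Calculation).

1. *Calculate $K$, $p_0$ and the $\phi_j$. Carry out Steps 2 and 3 for each $c\in\{0,c^0,c^1,\dots,c^m\}$.*
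2. *Run the ellipsoid method from the ball circumscribed about $Y$. At a center outside $Y$, cut parallel to a violated face. At a center $y_t\in Y$, apply Proposition 8 to $p_{y_t}$ with $\beta'=\beta+2mB$, obtaining $f_t,p_t^+,v_t$. Put $g_t=r(f_t)-c$ and keep the half where $\langle g_t,y_t-y\rangle\ge0$. Stop when $g_t=0$ or the volume is below $(\delta/\Lambda)^m$.*
3. *Find probability weights $\theta_t$ that minimize, to within $\delta$,*
$$\Psi(\theta)=\sum_t\theta_t\langle g_t,y_t\rangle+B\Big\|\sum_t\theta_tg_t\Big\|_1.$$
*Put $f^c=\sum_t\theta_tf_t$.*
4. *Return as $p$ the polynomial $p_t^+$ with the smallest $v_t$ in the run with $c=0$. Return as $f$ the convex combination of $f^{c^0},\dots,f^{c^m}$ with zero residual.*

**Theorem 9.** *For all admissible moments, Algorithm 1 stops after $\operatorname{poly}(m,\log(1/\varepsilon))$ operations. It returns $p\in\mathcal P$ and a feasible piecewise polynomial density $f$ with $F(p)-h(f)\le\varepsilon$. In particular,*
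$$D(f,f^*)+D(f^*,e^{-p})\le\varepsilon .$$

**Proof.** Fix $c$, and note that $\|c\|_1\le m\zeta\le1/B\le3^{-m}/4$. Define
$$F_c(y)=\inf_{s\in\mathbb R}F(p_y+sK)-\langle c,y\rangle,\qquad h_c=\inf_{\mathbb R^m}F_c .$$
By (5), (6) and (9),
$$F_c(y)\ge F_c(0)-5\kappa\beta+3^{-m}\|y\|_\infty/4.$$
So $h_c$ is also the infimum over the smaller cube $Y'=[1-B,B-1]^m$. It follows that $h_c\ge h^*-B\|c\|_1$. Also $h_0=h^*$.

We first show that $\min\Psi\le\delta$. This is clear if some $g_t=0$. Otherwise, suppose some $y\in Y$ had $\langle g_t,y_t-y\rangle>\delta$ for every $t$. Since $\|\phi_j\|\le2$ and $\int Kf_t=\kappa$, we have $\|g_t\|_1\le\Lambda$. A subcube of $Y$ of side $\delta/\Lambda$ containing $y$ would then survive every cut, contrary to the stopping rule. Thus some center lies in $Y$, and the minimax theorem gives
$$\min_\theta\Psi(\theta)=\min_\theta\max_{y\in Y}\sum_t\theta_t\langle g_t,y_t-y\rangle=\max_{y\in Y}\min_t\,\langle g_t,y_t-y\rangle\le\delta .$$
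The weights found in Step 3 therefore satisfy $\Psi(\theta)\le2\delta$.

Put $v=\min_t\{v_t-\langle c,y_t\rangle\}$. By Proposition 8, $v\ge h_c-3\kappa\delta$. Consider the affine function $G(y)=A_{f^c}(p_y)-\langle c,y\rangle$. By concavity in $f$, for $y\in Y$,
$$G(y)\ge\sum_t\theta_t\{v_t-\langle c,y_t\rangle+\langle g_t,y-y_t\rangle\}\ge v-2\delta\ge h_c-\gamma. \tag{11}$$
Since $\int Kf^c=\kappa$, (1) gives $G\le F_c$, and so $\min_{Y'}G\le h_c$. The minima of $G$ over $Y'$ and over $Y$ differ by the $\ell^1$ norm of its gradient $r(f^c)-c$. Therefore
$$\|r(f^c)-c\|_1\le\gamma,\qquad A_{f^c}(p_0)=G(0)\ge h^*-Bm\zeta-\gamma. \tag{12}$$
For $c=0$, (11) also gives $v\le h^*+2\delta$. Hence the returned polynomial satisfies $F(p)\le h^*+\gamma$.

We next justify Step 4. Write $r^j=r(f^{c^j})$, and solve the linear system
$$r^0+\sum_{j=1}^m(1+\tau_j)r^j=0$$
for $\tau$. By (12), it has the form $(\zeta I+E)\tau=e$, where the columns of $E$ have $\ell^1$ norm at most $\gamma$ and $\|e\|_1\le(m+1)\gamma$. It thus has a unique solution, with $\|\tau\|_1\le(m+1)/(m+2)$. All the weights are positive, and normalizing them gives $f$.

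Now $r(f)=0$ and $\int Kf=\kappa$. Since $K,\phi_1,\dots,\phi_m$ is a basis, $f$ is a feasible density. By concavity and (12),
$$h(f)=A_f(p_0)\ge h^*-Bm\zeta-\gamma.$$
So $F(p)-h(f)\le2\gamma+Bm\zeta=\varepsilon$, and (7) gives the bound on the divergences.

Finally, $\log(B\Lambda/\delta)=O(m+\log(1/\varepsilon))$. Each run of Step 2 therefore makes $O(m^3+m^2\log(1/\varepsilon))$ cuts, each of polynomial cost. Step 3 has polynomial cost because $0\le\Psi\le2B\Lambda$. $\square$

To simulate without bias, we need approximations that lie below $f^*$ everywhere.

**Proposition 10.** *Given $0<\eta\le\frac12$, one can find in $\operatorname{poly}(m,\log(1/\eta))$ operations a compactly supported piecewise polynomial $u$ with $0\le u\le f^*$ and $\int u\ge1-\eta$.*

**Proof.** Let $T$ be as in Proposition 7 with $\delta=\eta/4$. Put
$$\sigma=8^{-m}\eta/24,\qquad \varepsilon=\sigma^2\eta e^{-T}/(4m).$$
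Obtain $p$ from Theorem 9 and write $q=p-p^*$. By (7) and the inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$,
$$\int e^{-p}(e^{q/2}-1)^2\le\varepsilon .$$
In particular, $e^{-p}$ is integrable and $\int e^{-p}\ge(1-\sqrt\varepsilon)^2\ge1-\eta/4$.

Apply Proposition 7 to $p$ with $\delta=\eta/4$, and discard the pieces of mass below $\eta/(4m)$. On a remaining piece $J$ we have $e^{-p}\ge\eta e^{-T}/(4m|J|)$. The average of $(e^{q/2}-1)^2$ over $J$ is thus at most $\sigma^2$. Hence $|q|\le6\sigma$ on at least half of $J$, and Remez's inequality gives $|q|\le\eta/4$ on all of $J$.

Let $u$ be $e^{-\eta/4}$ times the remaining pieces. Then $u\le e^{q}e^{-p}=f^*$, and
$$\int u\ge(1-\eta/4)\{(1-\eta/4)^2-\eta/4\}\ge1-\eta.\qquad\square$$

The sampler refines its approximation only when the random draw requires it, as in the series method of Devroye (1986). Let $u_n$ be the function of Proposition 10 for $\eta=2^{-n}$. Put $U_0=0$ and $U_n=\max(u_1,\dots,u_n)$.

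**Algorithm 2** (Simulation).

1. *Generate one uniform random number $V$ in $(0,1)$.*
2. *Calculate $U_1,U_2,\dots$ up to the first $n$ with $\int U_n\ge V$.*
3. *Return the smallest $X$ with $\int U_{n-1}+\int_{x\le X}(U_n-U_{n-1})=V$.*

**Theorem 11.** *For all admissible moments, the output of Algorithm 2 has density exactly $f^*$. The expected number of operations is $\operatorname{poly}(m)$.*

**Proof.** We have $U_n\le f^*$ and $\int U_n\ge1-2^{-n}$, so $U_n$ increases to $f^*$ almost everywhere. Step 3 inverts a distribution function. The probability of stopping at stage $n$ with $X$ in a Borel set $E$ is therefore $\int_E(U_n-U_{n-1})$. These probabilities sum to $\int_Ef^*$.

The breakpoints of $U_n$ are ends or pairwise crossings of at most $mn$ polynomial pieces, each of degree $\operatorname{poly}(m,n)$. So the first $n$ stages and Step 3 cost $\operatorname{poly}(m,n)$ operations. Stage $n$ is reached with probability at most $2^{1-n}$, and $\sum_n2^{1-n}\operatorname{poly}(m,n)=\operatorname{poly}(m)$. $\square$

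## 4 The Performance with Rational Data and Extreme Moment Conditions

The estimates of Section 2 also give a bound that does not rely on exact real operations.

**Theorem 12.** *Suppose the admissible moments and the finite ends of $\Omega$ are rational, with total bit length $\ell$. A Turing machine can find a rational $p\in\mathcal P$ with $F(p)\le h^*+\varepsilon$ in time $\operatorname{poly}(\ell,\log(1/\varepsilon))$.*

**Proof.** Let $C$ denote computable bounds of the form $2^{\operatorname{poly}(\ell)}$, which may differ between occurrences.

Each sum $\sum_i\pi_{w,i}^2$ is the quadratic form of an inverse Hankel matrix in the monomials. So $K$ has rational coefficients of polynomial bit length, and its zeros have modulus at most $C$. Since $K\ge1$ on $\Omega$, they lie at distance at least $1/C$ from $\Omega$.

Each monomial is a difference of nonnegative polynomials with coefficients bounded by $C$, so $\|x^j\|\le C$ by Proposition 1. Interpolation at $m+1$ rational points gives the converse bound. Thus $\|\cdot\|$ and the Euclidean norm of the coefficients agree up to a factor $C$.

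Since $1/C\le R\le|x|+C$, Proposition 4 applies with $p_0=0$ and an integer $\beta_0\le C$ in place of $\beta$. By (6), the closed convex set
$$\mathcal E=\{(p,s):F(p)\le s\le5\kappa\beta_0\}$$
lies in a ball of radius $C$. By the calculation that proved (5), it contains every $(p,s)$ with $\|p-(\beta_0+2)K\|\le1$ and $|s-4\kappa\beta_0|\le1$.

For a convex body with known inner and outer balls, approximate linear optimization reduces in polynomial time to approximate membership (Grötschel, Lovász and Schrijver, 1988, Section 4.3). To test membership of a rational $(p,s)$, it suffices to calculate $\min\{\int e^{-p},|s-L(p)|+2\}$ to a prescribed absolute error.

Integrability is decided by the leading term of $p$, and constant $p$ is trivial. In the remaining case use (10), taking for $t$ the integer $\lceil t_0'\rceil$, where $t_0'=t_0+T$ and $T$ is rounded up to an integer. Each piece now ends where $p$ reaches $t$ or stops being monotone. Its ends are ends of $\Omega$ or zeros of the rational polynomial $p'\,(p-t)$, and they can be approximated in polynomial time.

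The integral over a piece is $e^{-t}$ times the increment of a rational polynomial. By root separation, the logarithm of this increment is polynomially bounded in the size of the query. If $|t|$ exceeds a corresponding polynomial bound, the piece is either negligible or alone exceeds the cap. Otherwise it is evaluated directly. This gives the membership test.

Minimizing $s$ with tolerance $\delta$ yields a rational $\tilde p$ within norm $\eta=C\delta$ of some $\bar p$ with $F(\bar p)\le h^*+\eta$. Put $p=\tilde p+\eta K$. Then $\bar p\le p\le\bar p+2\eta K$, so $F(p)\le h^*+(2\kappa+1)\eta$. Taking $\delta=\varepsilon/C$ completes the proof. $\square$

We now consider the two kin of extreme conditions in Kim and Lee (2008), with $\Omega=\mathbb R$, $m=4$, $d_1=0$ and $d_2=1$.

First, let $d_4=d_3^2+1+\tau$ with $\tau>0$ small, and let $\pi=x^2-d_3x-1$. Then $L(\pi^2)=\tau$, so a sample can be reweighted to these moments only if it contains a point with $|\pi|\le\sqrt\tau$. The zeros of $\pi$ are at least 2 apart, so that point must lie within $\sqrt\tau$ of one of them. With $n$ uniform draws on $(-M,M)$, this has probability at most $2n\sqrt\tau/M$. In contrast, the expected operation count of Algorithm 2 is bounded by one constant for all $d_3$ and $\tau$.

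This example also explains why our model includes root-finding. By (8), $\int\pi^2f^*\le L(\pi^2)$ for every polynomial $\pi$ of degree at most $m/2$. Near the boundary, any exact sampler therefore locates polynomial zeros to arbitrary accuracy.

Second, let $d_3=0$ and $d_4>3$, and let $e^{-p}$ be the standard normal density. If $F(p+q)<\infty$, then the quartic coefficient of $q$ is nonnegative, so $L(q)\ge\int qe^{-p}$. By convexity $p=p^*$. Thus $f^*$ is normal, it has the wrong fourth moment, and the maximum is not attained. Algorithm 1 still returns a density with exactly the prescribed kurtosis and with entropy within $\varepsilon$ of the supremum. The truncated problem on $[-M,M]$ is covered as well whenever it is admissible, with bounds independent of $M$.

## 5 Conclusion

For power moments in one variable, the divergence of the multipliers at extreme moment conditions is described by the zeros of the Christoffel polynomial. Once this divergence is removed, the maxent problem can be solved in a number of real operations, root-finding included, that is bounded by a polynomial in the number of moments and the number of digits required. The true maxent density can be simulated exactly at an expected cost polynomial in the number of moments.

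These are worst-case guarantees. We have not optimized the exponents or implemented the algorithms, and a finite-precision implementation would need more digits as the moments become more extreme. The proof uses the order of the real line and the representation of nonnegative polynomials by squares. Whether comparable bounds hold for multivariate moments remains open.
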